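# The Price of Unknown Costs in Pure Exploration: A Classification of Polyhedral Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-aware pure exploration has an instance-wise lower bound. For pairwise tasks it can be approached as the error probability vanishes, even when the costs must be learned. This work determines what not knowing the costs does at a fixed confidence level. We consider every Gaussian task with polyhedral answer regions, on instances at distance at least $n^{-1/2}$ from the decision boundary. With known positive costs, the best ratio to the lower bound always has order $\log\log n$. With hidden costs it has order $\log\log n$, $\log n$, or, up to a logarithmic factor, $n^{1/j}$ for a positive integer $j$. No other rate is possible, geometric criteria determine the class, and every $j$ occurs for some pairwise task. Noisy cost observations leave the first two rates unchanged and improve the third at most to $n^{1/(j+1)}$. Ranking belongs to the first class and best arm identification to the second.

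## 1 INTRODUCTION

In pure exploration for multi-armed bandits (MAB), an agent samples arms until it can answer a question about their means with error probability at most $\delta$. The best known case is best arm identification (BAI) (Even-Dar et al., 2006; Garivier and Kaufmann, 2016). Wu et al. (2025) introduced a framework that covers all *pairwise* tasks and allows arm-specific costs, including zero costs. They proved a lower bound of order $T^*(c,\mu)\log(1/\delta)$ on the expected cost. Their CAET algorithm estimates the costs as it runs and approaches this bound as $\delta\to0$.

This leaves two questions open. First, learning the costs is free in that limit, so the limit does not say whether the bound is attainable at a given $\delta$. Second, some costs are never observed during the experiment. The agent must then be economical for every cost vector at once.

We answer both questions for all polyhedral tasks. The table gives the optimal ratio to the lower bound for fixed $\delta$, on instances with margin at least $n^{-1/2}$. Polynomial entries are tight up to a factor $\log n$, and the others up to task-dependent constants.

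| Task | Known costs | Observed costs | Hidden costs |
|---|---|---|---|
| I. Unconditional | $\log\log n$ | $\log\log n$ | $\log\log n$ |
| II. Other deadlock-free | $\log\log n$ | $\log n$ | $\log n$ |
| III. Deadlock of depth $j$ | $\log\log n$ | $n^\alpha$, $\frac1{j+1}\le\alpha\le\frac1j$ | $n^{1/j}$ |

The contributions are as follows.

- Every polyhedral task falls in exactly one row (Theorem 4). The main step shows that the hidden-cost exponent must be the reciprocal of an integer.
- When costs must be learned, the lower bound is attainable up to logarithmic factors exactly for deadlock-free tasks. For those tasks, a strategy that ignores the costs already has the optimal order.
- One algorithm, REFINE, is within a logarithmic factor of optimal on every task at fixed confidence.
- Every depth $j$ occurs among the pairwise tasks of Wu et al. Their framework therefore contains an infinite hierarchy that disappears as $\delta\to0$.
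- Among all questions about the order of the means, hidden costs are asymptotically harmless, up to a constant factor, exactly when the regions form a pairwise task.

## 2 RELATED WORKS

**Arm-specific costs.** Kanarios et al. (2024) studied BAI with positive random costs. Wu et al. (2025), the closest work, added pairwise tasks and zero costs. Both optimality results are asymptotic in $\delta$. As combinatorial objects, pairwise tasks are the pre-convex rank tests of Morton et al. (2009).

**Finite confidence.** With unit costs, Chen et al. (2017) and Poiani et al. (2025) gave non-asymptotic bounds for general tasks. Aronow et al. (2026) and Yao et al. (2026) resolved the gap-entropy problem for BAI. These results concern the total number of pulls, whereas hidden costs require a bound for each arm. Simchowitz et al. (2017) proved lower bounds for individual arms, with logarithmic factors in the number of arms, and noted that oversampling always has some probability. Our overheads grow with the inverse margin and already appear with three arms.

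**Priced information and sequentiality.** Charikar et al. (2002) studied competitive evaluation of functions with priced, noiseless inputs. Cicalese and Milanič (2008) allowed prices to depend on the values read. Our simplest deadlock is a bandit version of the stable but non-sequential function of Berry (1978). The form of our theorem resembles the classification of partial monitoring games (Bartók et al., 2014).

Several tools are borrowed:

- The $\log\log n$ lower bound follows Farrell (1964) and Chen and Li (2015).
- Equal spending on all arms is the balancing idea of Charikar et al. (2002).
- Exploring and then verifying follows Chen et al. (2017).
- Sampling the widest relevant interval in combinatorial problems is due to Chen et al. (2014).
- Passing from a polytope to the orders of magnitude of its coordinates is standard in tropical geometry.

## 3 PROBLEM FORMULATION

### 3.1 Bandits with Unknown Costs

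There are $K\ge2$ arms. A pull of arm $a$ returns an independent $\mathcal N(\mu_a,1)$ reward and has expected cost $c_a\in[0,1]$. We compare three models.

- **Known (kn):** the strategy is given $c$.
- **Observed (obs):** each pull also returns an independent $\mathcal N(c_a,1)$ sample. This is the model of Wu et al. with Gaussian costs and undeclared zero-cost arms.
- **Hidden (hid):** the strategy sees only rewards.

Strategies may randomize. We write $\tau$ for the stopping time and $N_a$ for the total number of pulls of arm $a$.

### 3.2 The Polyhedral Pure Exploration Problem

**Definition 1 (Polyhedral Task).** A polyhedral task is a finite arrangement of affine hyperplanes in $\mathbb R^K$, together with a non-constant assignment of answers to its open chambers.

A *wall* is the closed common facet of two adjacent chambers with different answers. Let $\Sigma$ be the union of the walls. Equivalently, $\Sigma$ consists of the points that touch chambers with different answers. The answer extends to a locally constant function on $\mathcal S=\mathbb R^K\setminus\Sigma$. The components of $\mathcal S$ are called *regions*. The task is *convex* if every region is an open convex polyhedron.

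A task is *order-based* if its hyperplanes are the sets $\{x_a=x_b\}$. It is *pairwise* if, in addition, each answer occupies a cone $\{x:x_a>x_b\text{ for all }(a,b)\in\mathcal I\}$. BAI, top-$k$ identification and ranking are pairwise. Thresholding and combinatorial pure exploration are further polyhedral tasks.

### 3.3 The Price of Unknown Costs with Fixed Confidence

A strategy is $\delta$-PAC if, for every $\mu\in\mathcal S$ and every cost vector, it stops almost surely and errs with probability at most $\delta$. Written in terms of pull counts, the lower-bound constant is

$$T^*(c,\mu)=\inf\Big\{\sum_a c_aw_a:\ w\ge0,\ \ \sum_a w_a\frac{(\mu_a-y_a)^2}{2}\ge1\ \text{ for all }y\in\Sigma\Big\}.$$

Our benchmark is $H(c,\mu)=T^*(c,\mu)+2K$, which also allows two pulls of each arm at the largest cost.

Distances are taken in the sup norm. The *margin* of $\mu$ is its distance to $\Sigma$, and $\mathcal M_n$ is the set of instances with margin at least $n^{-1/2}$. For $\bullet\in\{\mathrm{kn},\mathrm{obs},\mathrm{hid}\}$, define

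$$\Gamma_\bullet(n,\delta)=\inf_{\delta\text{-PAC}}\ \sup_{\mu\in\mathcal M_n,\ c}\ \frac{\sum_a c_a\,\mathbb E_{\mu,c}N_a}{H(c,\mu)}.$$

Here $c$ ranges over $[0,1]^K$, except that for known costs we take $c\in(0,1]^K$. A better informed strategy can simulate a less informed one, so $\Gamma_{\rm kn}\le\Gamma_{\rm obs}\le\Gamma_{\rm hid}$.

**Preliminaries and Notations.** Throughout, $\delta\le1/8$, $L=\log(1/\delta)$, and $n$ exceeds a task-dependent constant. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the task. Let $B(x,r)=\prod_a[x_a-r_a,x_a+r_a]$. The *gap* of arm $a$ is

$$\Delta_a(\mu)=\min\big\{1,\ \inf\{|t|:\mu+te_a\in\Sigma\}\big\}.$$

For BAI this is the usual gap, capped at one. Appendix A verifies that

$$2\sum_a c_a\Delta_a(\mu)^{-2}\le H(c,\mu),\qquad T^*(e_a,\mu)\le2\Delta_a(\mu)^{-2},\qquad T^*(c,\mu)\le2n\sum_a c_a\ \text{ on }\mathcal M_n. \tag{1}$$

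### 3.4 Motivating Applications

The harm done by a treatment may become known only after a trial has ended, which makes it a hidden cost. A hidden-cost guarantee also covers costs that depend on $\mu$, such as sub-optimality gaps.

The question can also be read without costs. By (1), $\Gamma_{\rm hid}$ is, up to constants, the smallest $G$ for which some $\delta$-PAC strategy satisfies $\mathbb E_\mu N_a\le G\Delta_a(\mu)^{-2}$ for all arms and all $\mu\in\mathcal M_n$. Our classification therefore tells which tasks admit gap-based bounds for each arm separately.

## 4 LOWER BOUND

Two obstructions make unknown costs expensive. The first is that the need for an arm may depend on other arms.

For a wall $W$, let $S_W$ be the support of its normal vector. Its *cylinder* $\widehat W$ is the set of points that agree on $S_W$ with some point of $W$. Put

$$D_a(\mu)=\min\big(\{1\}\cup\{\operatorname{dist}(\mu,\widehat W):a\in S_W\}\big).$$

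**Definition 2 (Unconditional Task).** A task is unconditional if there is $C$ such that $\Delta_a\le CD_a$ on $\mathcal S$ for all $a$.

The second obstruction is that some arm must be sampled, although each arm might turn out to be unnecessary.

**Definition 3 (Deadlock).** A *configuration* at level $n$ is a box $B=B(x,r)$ with $r\in(0,1]^K$ that meets $\Sigma$, together with *witnesses* $\lambda^1,\dots,\lambda^K\in B\cap\mathcal M_n$. Its *ratio* is $\min_a\Delta_a(\lambda^a)/r_a$. Let $\rho(n)$ be the supremum of these ratios. The task is *deadlock-free* if $\rho$ is bounded.

**Example 1.** Take three comparisons on disjoint pairs of arms. Let the answers be the sign patterns $(+,-,*)$, $(*,+,-)$, $(-,*,+)$, $(+,+,+)$ and $(-,-,-)$. This task is pairwise. If all three pairs are nearly tied, the pair resolved first may be irrelevant, and it may be the only costly one. Here $\rho(n)\asymp\sqrt n$.

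To include costs, attach a vector $c^a\in[0,1]^K$ to each witness and set

$$R_\bullet(n)=\sup\ \min_a\frac{c^a_a\,r_a^{-2}}{H(c^a,\lambda^a)}.$$

For $R_{\rm hid}$, the supremum is over all configurations and all cost vectors. For $R_{\rm obs}$, the vectors $c^a$ must lie in a common box $B(\hat c,r)$ with $\hat c\in[0,1]^K$. Every configuration has some $r_a\ge n^{-1/2}/2$. Together with (1), this gives

$$R_{\rm obs}(n)\le R_{\rm hid}(n)\le2n,\qquad R_{\rm hid}(n)\asymp\rho(n)^2. \tag{2}$$

**Theorem 1 (Lower Bound).** For every polyhedral task:

(a) $\Gamma_{\rm kn}\gtrsim L+\log\log n$.

(b) If the task is deadlock-free but not unconditional, then $\Gamma_{\rm obs}\gtrsim\log n$.

(c) $\Gamma_\bullet\gtrsim R_\bullet(n)$ for $\bullet\in\{\mathrm{obs},\mathrm{hid}\}$.

*Proof sketch.* For (b), making $n$ pulls that may prove unnecessary requires evidence of order $\log n$ beforehand. For (c), the strategy cannot distinguish the points of the box until some arm $a$ has about $r_a^{-2}$ pulls. Under that arm's witness, these pulls are wasted. The complete proof is in Appendix C. ∎

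The possible growth rates are very restricted.

**Theorem 2 (Depth).** If the task is not deadlock-free, there are an integer $j\in\{1,\dots,K\}$, called its *depth*, and a rational $\alpha\in[\frac1{j+1},\frac1j]$ such that

$$R_{\rm hid}(n)\asymp n^{1/j},\qquad R_{\rm obs}(n)\asymp n^\alpha.$$

*Proof sketch.* Configurations are described by linear inequalities. Their orders of magnitude can therefore be changed by any monotone map. A worst configuration uses as few distinct scales as possible and spaces them evenly between $1$ and $n^{-1/2}$. The complete proof is in Appendix B. ∎

## 5 REFINE ALGORITHM

REFINE takes $n$ and $\delta$ as inputs and applies to both observed and hidden costs. Let $\beta=\log(n^5/\delta)$.

### 5.1 Sampling Rule

To *estimate* arm $a$ at radius $r_a$, pull it $\lceil8\beta/r_a^2\rceil$ fresh times and let $x_a$ be the mean reward. If costs are observed, let $\hat c_a$ be the mean cost sample, clipped to $[0,1]$. Initially every arm is estimated at radius $1$.

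Write $B=B(x,r)$. A pair $(\lambda,c')$ is *plausible* if $\lambda\in B\cap\mathcal M_n$ and $c'\in[0,1]^K$. With observed costs we also require $c'\in B(\hat c,r)$. The *score* of arm $a$ is

$$\sup_{(\lambda,c')\text{ plausible}}\ \frac{c'_a\,r_a^{-2}}{H(c',\lambda)}.$$

In each round, REFINE picks an arm of smallest score, halves its radius, and estimates it again.

### 5.2 Stopping Rule

Before each round, REFINE stops if $B\cap\Sigma=\emptyset$. Otherwise, if $B\cap\mathcal M_n=\emptyset$, it switches to a *fallback*. The fallback is a $(\delta/2)$-PAC uniform sampling strategy with $O(nL)$ expected pulls on $\mathcal M_n$, constructed in Appendix D.1.

### 5.3 Decision Rule

If $B$ misses $\Sigma$, the output is the common answer on $B$. Otherwise it is the fallback's output.

## 6 UPPER BOUND

**Theorem 3 (Upper Bound).** For every polyhedral task and $\bullet\in\{\mathrm{obs},\mathrm{hid}\}$:

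(a) $\Gamma_{\rm kn}\lesssim L+\log\log n$.

(b) If the task is unconditional, then $\Gamma_{\rm hid}\lesssim L+\log\log n$.

(c) REFINE is $\delta$-PAC and gives $\Gamma_\bullet\lesssim(1+R_\bullet(n))(L+\log n)$.

(d) If the task is convex, then $\Gamma_\bullet\lesssim L+(1+R_\bullet(n))\log n$.

*Proof sketch.* Part (a) spends equally on all arms, and (b) tests each wall separately. In (c), the selected score never exceeds $R_\bullet(n)$, and the true instance stays plausible. Part (d) runs REFINE at constant confidence and verifies its answer. The complete proof is in Appendix D. ∎

These bounds combine into the main result.

**Theorem 4 (Classification).** Every polyhedral task has $\Gamma_{\rm kn}\asymp L+\log\log n$ and satisfies exactly one of the following.

**I.** It is unconditional, and $\Gamma_{\rm obs}\asymp\Gamma_{\rm hid}\asymp L+\log\log n$.

**II.** It is deadlock-free but not unconditional, and $\Gamma_{\rm obs}\asymp\Gamma_{\rm hid}\asymp L+\log n$.

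**III.** It has depth $j\in\{1,\dots,K\}$. Put $\gamma=1/j$ for hidden costs and $\gamma=\alpha\in[\frac1{j+1},\frac1j]$ for observed costs. Then

$$L+n^\gamma\ \lesssim\ \Gamma_\bullet\ \lesssim\ n^\gamma(L+\log n).$$

For convex tasks, including all pairwise tasks, the upper bound improves to $L+n^\gamma\log n$.

*Proof.* Combine Theorems 1–3 with (2). An unconditional task is deadlock-free, since otherwise Theorems 1(c) and 2 would contradict Theorem 3(b). ∎

## 7 DISCUSSION ON SPECIAL CASES

The proofs for this section are in Appendix E.

**Proposition 1.** The following tasks are deadlock-free: finding the largest of finitely many affine functions of $\mu$ with distinct linear parts, and finding the leaf that $\mu$ reaches in a finite decision tree of affine sign tests.

**Theorem 5 (Order-Based Tasks).**

(a) An order-based task is unconditional if and only if $\Sigma$ is a union of whole hyperplanes.

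(b) If the regions of an order-based task do not form a pairwise task, then $\Gamma_{\rm hid}\asymp nL$.

(c) For every $j\ge1$, there is a pairwise task on $2j+4$ arms with depth exactly $j$.

Ranking is therefore in class I. For $K\ge3$, BAI and top-$k$ identification are in class II. In particular, no $\delta$-PAC BAI strategy achieves $\mathbb EN_a\le o(\log n)\,\Delta_a^{-2}$ for all arms throughout $\mathcal M_n$, although a $\log\log n$ factor suffices for the total number of pulls. The reason is that resolving a near tie between arms 1 and 2 is wasted effort if arm 3, which looks poor, is in fact the best.

The question "is arm 1 the best?" falls under (b) when $K\ge3$. For it, no hidden-cost strategy improves on uniform sampling by more than a constant factor in the worst case. By contrast, Theorem 3(d) bounds $\limsup_{\delta\to0}\Gamma_{\rm hid}/L$ independently of $n$ for every pairwise task.

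## 8 CONCLUSIONS

This work classified polyhedral exploration tasks by the price of unknown costs. The classification has the following limits.

- Constants depend on the task, and hence on $K$.
- A factor $\log n$ remains open in class III, and its dependence on $\delta$ is not determined for general non-convex tasks.
- REFINE is correct on all instances, but its cost guarantee uses the margin parameter $n$. We do not claim that it is computationally efficient.
- The observed-cost lower bounds use cost noise that does not vanish with the mean. They do not apply to bounded non-negative cost samples.

# Supplementary Material

## A PRELIMINARIES

**Proof of (1).** If $\mu+te_a\in\Sigma$, every feasible $w$ has $w_a\ge2/t^2$. Hence $w_a+2\ge2\Delta_a^{-2}$, which gives the first inequality.

If $B(\mu,r)$ misses $\Sigma$, then $w_b=2/r_b^2$ is feasible. Since $\Sigma$ is closed, this applies to any $r_a<\Delta_a$ once the other radii are small enough. The second inequality follows.

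Finally, $w_b=2n$ is feasible on $\mathcal M_n$. ∎

**Change of measure.** Suppose a strategy stops almost surely under two models $P,P'$, and let $\mathrm{KL}_a$ be the divergence between their observations on arm $a$. Lemma 1 of Kaufmann et al. (2016) states that, for every event $E$ determined at stopping,

$$\sum_a\mathbb E_P[N_a]\,\mathrm{KL}_a\ge\mathrm{kl}(P(E),P'(E)).$$

We also use $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$.

Every $y\in\Sigma$ is a limit of instances whose answer differs from that of $\mu$. So a $\delta$-PAC strategy with finite expected pull counts satisfies

$$\sum_a\mathbb E_{\mu,c}[N_a]\,(\mu_a-y_a)^2/2\ \ge\ \mathrm{kl}(\delta,1-\delta)\ \gtrsim\ L. \tag{3}$$

We regard each arm's observations as a stream drawn in advance.

**Lemma 1.** For a $\delta$-PAC strategy and any $c$:

(i) If $y\in\Sigma$, then $P_{y,c}(\tau<\infty)\le2\delta$.

(ii) If $\mu\in\mathcal S$ and $\Delta_a(\mu)<1$, then $P_{\mu,c}(N_a>\Delta_a(\mu)^{-2}/4)\ge1/2$.

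*Proof.* (i) The point $y$ is a limit of instances with answer $i$, and also of instances with an answer $i'\ne i$. The law of the first $T$ rounds is continuous in total variation. So under $y$, stopping by time $T$ with an output other than $i$ has probability at most $\delta$, and likewise for $i'$. Add the two bounds and let $T\to\infty$.

(ii) Choose the sign so that $y=\mu\pm\Delta_ae_a\in\Sigma$, and let $q=\lfloor\Delta_a^{-2}/4\rfloor$. The event $\{\tau<\infty,N_a\le q\}$ depends on arm $a$ only through its first $q$ observations. Their divergence under $\mu$ and $y$ is at most $1/8$. By Pinsker's inequality and (i), the event has probability at most $2\delta+1/4\le1/2$ under $\mu$. ∎

**Lemma 2.** Let $x$ be in the relative interior of a wall $W$, and let $a\in S_W$. There is $\epsilon\in(0,1)$ such that, for $0<t\le\epsilon$, the point $\mu=x+te_a$ has margin at least $\epsilon t$, gap $\Delta_a(\mu)=t$, and gaps $\Delta_b(\mu)\ge\epsilon$ for $b\notin S_W$.

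*Proof.* No other hyperplane of the arrangement passes through $x$. Near $x$, the set $\Sigma$ therefore coincides with the hyperplane of $W$, whose equation involves exactly the coordinates in $S_W$. ∎

## B PROOF OF THEOREM 2

A set is *semilinear* if it is a finite Boolean combination of affine half-spaces. By Fourier–Motzkin elimination, any set defined from semilinear sets by real quantifiers is semilinear. In particular, the conditions "$\lambda$ has margin at least $m$", "$\Delta_a(\lambda)\ge g$" and "$D_a(\lambda)\le r$" are semilinear in all their variables.

**Lemma 3 (Scales).** Let $Z\subseteq(0,1]^{2p+1}$ be semilinear, with coordinates $(m,r_1,\dots,r_p,g_1,\dots,g_p)$. Put $F=\min_ag_a/r_a$. Suppose that $F$ is unbounded on $Z$ and that $F\le2/m$. Then there are $j\in\{1,\dots,p\}$ and $C$ such that:

(i) $F\le Cm^{-1/j}$ on $Z$.

(ii) For all $\theta,\sigma\ge1$, some point of $Z$ satisfies

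$$m\ge\frac1{C\theta^j\sigma},\qquad F\ge\frac\theta C,\qquad\max_ar_a\le\frac C{\theta\sigma}.$$

*Proof.* Write $Z$ as a finite union of relative interiors of polytopes. Consider one polytope, with vertex set $V\subset[0,1]^{2p+1}$. Its relative interior consists of the points

$$x(t)=\frac{\sum_{v\in V}e^{-t_v}v}{\sum_{v\in V}e^{-t_v}},\qquad t\in[0,\infty)^V,\quad\min_vt_v=0.$$

For a coordinate $\xi$, let $t[\xi]=\min\{t_v:v_\xi>0\}$. This minimum is over a nonempty set because $\xi$ is positive on $Z$. For a constant $C_0$ common to all the polytopes,

$$C_0^{-1}e^{-t[\xi]}\le x_\xi(t)\le C_0e^{-t[\xi]}. \tag{4}$$

If $f$ is nondecreasing and $f(0)=0$, applying $f$ to every $t_v$ gives another point of $Z$ and replaces each $t[\xi]$ by $f(t[\xi])$.

Call $t$ a *ladder* if it is integer-valued and $t[r_a]\ge t[g_a]+1$ for all $a$. Suppose $F(x(t))=C_0^2e^h$ with $h>0$. Then (4) gives $t[r_a]-t[g_a]\ge h$, so $\lfloor t/h\rfloor$ is a ladder. Since $F$ is unbounded, ladders exist. Let $j$ be the least value of $t[m]$ over all ladders of all the polytopes.

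For the point just considered, $j\le t[m]/h$, and hence $m\le C_0e^{-jh}$. This proves (i) once we know that $j\ge1$.

For (ii), take a ladder with $t[m]=j$. Apply $f(0)=0$ and $f(k)=k\log\theta+\log\sigma$ for integers $k\ge1$, and use (4). If $j=0$, this construction with $\sigma=1$ makes $F$ unbounded while $m\ge1/C_0$, contradicting $F\le2/m$. So $j\ge1$.

Finally, given a ladder, let $f(k)$ count the distinct values among $t[r_1],\dots,t[r_p]$ that are at most $k$. Applying $f$ gives a ladder with all entries at most $p$. Thus $j\le p$. ∎

**Hidden costs.** Let $Z$ consist of those $(m,r,g)\in(0,1]^{2K+1}$ for which some box $B(x,r)$ meets $\Sigma$ and contains points $\lambda^a$ of margin at least $m$ with $\Delta_a(\lambda^a)\ge g_a$. This set is semilinear and is closed under decreasing $m$. Some radius is at least $m/2$, so $F\le2/m$.

The quantity $\rho(n)$ is the supremum of $F$ at $m=n^{-1/2}$. Lemma 3 with $\sigma=1$ gives $\rho(n)\asymp n^{1/(2j)}$. By (2), $R_{\rm hid}(n)\asymp n^{1/j}$.

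**Observed costs.** Apply Lemma 3(ii) with $\sigma=\theta$ and $C\theta^{j+1}=\sqrt n$. Take $\hat c=0$ and $c^a=r_ae_a$. By (1),

$$\frac{c^a_ar_a^{-2}}{H(c^a,\lambda^a)}\ge\frac1{2r_a^2/g_a^2+2Kr_a}\gtrsim\theta^2\asymp n^{1/(j+1)}.$$

Hence $n^{1/(j+1)}\lesssim R_{\rm obs}(n)\lesssim n^{1/j}$.

By the Tarski–Seidenberg theorem, $T^*$ and $R_{\rm obs}$ are semialgebraic functions. An eventually positive semialgebraic function of one variable is asymptotic to $An^\alpha$ with $A>0$ and $\alpha$ rational (see Bochnak et al., 1998). This completes the proof. ∎

## C PROOF OF THEOREM 1

Fix a $\delta$-PAC strategy whose worst-case ratio $G$ is finite.

### C.1 Part (a)

Take unit costs and $\mu^t=x+te_a$ as in Lemma 2, with $n^{-1/2}/\epsilon\le t\le\epsilon$. By (1), $H(\mathbf1,\mu^t)\le Ct^{-2}$. So $\mathbb E_{\mu^t}N_a\le G't^{-2}$, where $G'=CG$. Equation (3) with $y=x$ gives $G\gtrsim L$. We may enlarge $C$ so that $G'\ge1$.

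By Lemma 1(ii) and Markov's inequality, the event

$$E_t=\{t^{-2}/4<N_a\le4G't^{-2}\}$$

has probability at least $1/4$ under $\mu^t$. It depends on at most $4G't^{-2}$ observations of arm $a$, whose divergence under $\mu^t$ and $x$ is at most $2G'$. The other arms have the same laws under both. By data processing, $P_x(E_t)\ge e^{-8G'}/16$.

These events are disjoint when $t$ runs through a geometric progression with ratio $4\sqrt{G'}$. Their probabilities sum to at most one, so

$$\log n\lesssim e^{8G'}\log(16G').$$

Thus $G\gtrsim\log\log n$. ∎

### C.2 Part (b)

**Lemma 4.** If the task is not unconditional, there are an arm $a$ and a constant $C$ with the following property. For every small $m$, there are $\mu,\lambda$ of margin at least $m$ and $r\in\{m,1\}^K$ with $r_a=m$ such that, for all $b$,

$$|\mu_b-\lambda_b|\le Cr_b,\qquad\min\{\Delta_b(\mu),\Delta_b(\lambda)\}\ge r_b/C,\qquad\Delta_a(\mu)\le Cm,\qquad\Delta_a(\lambda)\ge1/C.$$

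*Proof. Case 1: some cylinder $\widehat W$ is not contained in $\Sigma$.* Since $\Sigma$ is closed, a small perturbation gives $\lambda\in\mathcal S$ that agrees on $S_W$ with a relative interior point $x$ of $W$. Keep $\lambda$ fixed and choose $a\in S_W$. Let $\mu=x+(m/\epsilon)e_a$, with $\epsilon$ from Lemma 2. Set $r_b=m$ on $S_W$ and $r_b=1$ elsewhere. Lemma 2 gives all the claims.

*Case 2: every cylinder is contained in $\Sigma$.* Choose $a$ with $\Delta_a/D_a$ unbounded. Let $Z$ consist of those $(m,r,g)\in(0,1]^3$ for which some $\lambda$ has margin at least $m$, $D_a(\lambda)\le r$ and $\Delta_a(\lambda)\ge g$. In the present case $r\ge m$ on $Z$, so Lemma 3 applies with $p=j=1$. Taking $\sigma=1$ and $\theta=1/d$, we obtain for every small $d$ a point $\lambda$ with

$$\text{margin}(\lambda)\ge d/C,\qquad D_a(\lambda)\le Cd,\qquad\Delta_a(\lambda)\ge1/C.$$

So some cylinder $\widehat W$ with $a\in S_W$ contains a point $y$ within distance $Cd$ of $\lambda$.

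The polyhedron $\widehat W$ is the sum of a $(K-1)$-dimensional polytope and a cone. Hence $y$ lies in a translate of this polytope that is contained in $\widehat W$. Shrinking the translate towards $y$ shows that $\widehat W\cap B(y,d\mathbf1)$ has $(K-1)$-volume at least $d^{K-1}/C$. As $e_a$ is transversal to $\widehat W$, the set

$$\{x+te_a:\ x\in\widehat W\cap B(y,d\mathbf1),\ 0<t<d\}$$

has volume at least $d^K/C$.

The part of this set within distance $\eta d$ of the arrangement has volume at most $C\eta d^K$. For a small constant $\eta$, the set therefore contains a point $\mu$ of margin at least $\eta d$. Since $\widehat W\subseteq\Sigma$, we have $\Delta_a(\mu)\le d$. Take $r=m\mathbf1$ and let $d$ be a large constant multiple of $m$. ∎

Now let the task be deadlock-free, and fix $A>\max\{1,\sup\rho\}$. For any $x\in\mathcal S$, the box centered at $x$ with radii $\Delta_b(x)/A$ misses $\Sigma$. Otherwise, using $x$ as every witness would give ratio $A$. Hence

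$$H(c,x)\lesssim1+\sum_bc_b\Delta_b(x)^{-2}.$$

Apply Lemma 4 with $m=n^{-1/2}$. Let $c_b=r_b^2$, and let $c'$ equal $c$ except that $c'_a=m$. Both $H(c,\mu)$ and $H(c',\lambda)$ are bounded by a constant. Consequently,

$$\sum_br_b^2\,\mathbb E_{\mu,c}N_b\le CG,\qquad m\,\mathbb E_{\lambda,c'}N_a\le CG.$$

One observation of arm $b$, including its cost sample, has divergence at most $Cr_b^2$ between the two models. The event $\{N_a>\Delta_a(\mu)^{-2}/4\}$ has probability at least $1/2$ under $(\mu,c)$, by Lemma 1(ii). It has probability at most $CGm$ under $(\lambda,c')$, by Markov's inequality. Change of measure gives

$$CG\ge\tfrac12\log\frac1{CGm}-\log2.$$

Thus $G\gtrsim\log n$. ∎

### C.3 Part (c)

Fix a configuration with its cost vectors, and choose $y\in B\cap\Sigma$. For hidden costs, choose $\hat c$ arbitrarily. Put $\kappa=1/(20K^3)$ and $q_b=\lfloor\kappa/r_b^2\rfloor$.

Let $E_a$ be the event that $a$ is the first arm selected beyond its quota $q_a$. By Lemma 1(i), the strategy runs forever under $(y,\hat c)$ with probability at least $3/4$. So $P_{y,\hat c}(E_a)\ge3/(4K)$ for some $a$.

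This event is determined by the strategy's randomness and the first $q_b$ observations of each arm $b$. The divergence of these observations under $(y,\hat c)$ and $(\lambda^a,c^a)$ is at most

$$\sum_bq_b\frac{(2r_b)^2+r_b^2}2\le\frac{5K\kappa}2.$$

By Pinsker's inequality, their total variation distance is at most $1/(4K)$. Therefore $P_{\lambda^a,c^a}(E_a)\ge1/(2K)$, and

$$G\ge\frac{c^a_a(q_a+1)}{2K\,H(c^a,\lambda^a)}\ge\frac\kappa{2K}\cdot\frac{c^a_ar_a^{-2}}{H(c^a,\lambda^a)}.$$

Taking the supremum over configurations and cost vectors proves the claim. ∎

## D PROOF OF THEOREM 3

Parts (a) and (b) proceed in stages $k=0,1,\dots$, with $\beta_k=\log(4K(k+1)^2/\delta)$. An interval of radius $r$ is centered at the mean of $\lceil2\beta_k/r^2\rceil$ fresh rewards.

Conditionally on the past, some interval of stage $k$ misses its mean with probability at most $\delta/(2(k+1)^2)\le1/16$. These bounds sum to less than $\delta$. Also, $\beta_{k+1}\le\frac43\beta_k$.

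### D.1 Part (a) and the Fallback

At stage $k$, use radii $r_a=(c_a2^{-k})^{1/2}$. Stop when the resulting box misses $\Sigma$, and output its answer. Stage $k$ costs at most $3K\beta_k2^k$.

Write $H=H(c,\mu)$ and choose a feasible $w$ with $\sum_ac_aw_a\le H$. If the intervals of stage $k$ contain the means, every $y$ in the box satisfies

$$\sum_aw_a(\mu_a-y_a)^2/2\le2^{1-k}H.$$

Once $2^k>2H$, the box therefore misses $\Sigma$. Each such stage stops with probability at least $15/16$. Summing a geometric series, the strategy is $\delta$-PAC with expected cost $O(H(L+\log\log H))$. Since $H\lesssim n$ on $\mathcal M_n$, this proves (a).

The fallback is this strategy with confidence parameter $\delta/2$ and the artificial costs $c_a=1/n$. Then $H\le4K$ on $\mathcal M_n$, so it makes $O(nL)$ expected pulls there. ∎

### D.2 Part (b)

Initially all walls are active. At stage $k$, form an interval of radius $2^{-k}$ for every arm in the support of an active wall. Retire $W$ if no point of $\widehat W$ has all its $S_W$-coordinates in the current intervals.

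When all walls are retired, consider the set of points compatible with every interval formed so far. It is convex and misses $\Sigma$. Output its answer, or any answer if it is empty. With probability at least $1-\delta$, it contains $\mu$.

Once $2^{1-k}<D_a(\mu)$, a stage with correct intervals retires every wall whose support contains $a$. The bound on a stage's sample size grows by a factor at most $16/3$ per stage, while each stage fails with probability at most $1/16$. Since $D_a\ge\Delta_a/C>0$, the strategy stops almost surely on $\mathcal S$. On $\mathcal M_n$ it satisfies

$$\mathbb EN_a\lesssim\Delta_a(\mu)^{-2}(L+\log\log n).$$

Now apply (1). ∎

### D.3 Part (c)

In every round, the smallest score is at most $R_\bullet(n)$. Otherwise we could choose, for each arm, a plausible pair whose value exceeds $R_\bullet(n)$, contradicting its definition.

Some plausible pair has $c'_a\ge r_a$, and $H\le2K(n+1)$ on $\mathcal M_n$. So the score of $a$ is at least $1/(2K(n+1)r_a)$. By (2), all radii remain at least $1/(16Kn^2)$. Before any fallback, REFINE thus makes $O(\log n)$ estimates and $O(\beta n^4)$ pulls.

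Let $\mathcal E$ be the event that every reward and cost estimate is within half its radius of the truth. Each estimation step fails with probability at most $4e^{-\beta}$. Hence $P(\mathcal E^c)\le\delta n^{-4}/2$ for large $n$. On $\mathcal E$, an output made without the fallback is correct. So REFINE is $\delta$-PAC.

Let $\mu\in\mathcal M_n$. On $\mathcal E$, the true pair $(\mu,c)$ is always plausible, and the fallback is not called. Whenever $a$ is selected,

$$c_ar_a^{-2}\le R_\bullet(n)H(c,\mu).$$

Sample sizes grow geometrically, so on $\mathcal E$ we have $\sum_ac_aN_a\lesssim\beta(1+R_\bullet(n))H(c,\mu)$. The event $\mathcal E^c$ contributes at most $Cn^{-4}(\beta n^4+nL)\lesssim\beta$ to the expected cost. ∎

### D.4 Part (d)

Run the refinement rounds with $\beta=\log(8n^5)$, keeping the $(\delta/2)$-PAC fallback. Suppose they end with $B(x,r)$ inside a region $U=\{h>0\text{ for all }h\in\mathcal F\}$, where $\mathcal F$ is a finite set of affine functions. Writing $h_a$ for the coefficient of coordinate $a$, we have on $U$

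$$\Delta_a=\min\Big\{1,\ \min_{h\in\mathcal F:\,h_a\ne0}h/|h_a|\Big\}.$$

Put $Q=32K\log(2n/\delta)$. Pull each arm $\lceil Q/\Delta_a(x)^2\rceil$ fresh times, obtaining means $\tilde\mu$. Output the answer of $U$ if $h(\tilde\mu)\ge h(x)/4$ for every $h\in\mathcal F$. Otherwise call the fallback.

Each $h(\tilde\mu)$ has variance at most $Kh(x)^2/Q$. If $\mu\notin U$, then $h(\mu)\le0$ for some $h$, so acceptance has probability at most $e^{-Q/(32K)}=\delta/(2n)$. The strategy is therefore $\delta$-PAC.

Let $\mu\in\mathcal M_n$. On $\mathcal E$, both points $x\pm2(\mu-x)$ lie in $U$, so

$$h(x)/2<h(\mu)<3h(x)/2\qquad\text{for all }h\in\mathcal F.$$

Thus $\Delta_a(x)\ge\frac23\Delta_a(\mu)$, and verification costs $O(QH(c,\mu))$ by (1). It rejects with probability at most $|\mathcal F|\delta/(2n)$, so the fallback adds $O(L)$.

The event $\mathcal E^c$ has probability at most $n^{-4}$. Since $\Delta_a(x)\ge r_a\ge1/(16Kn^2)$, it contributes $O(L+\log n)$. Adding the refinement cost from D.3 proves (d). ∎

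## E SPECIAL CASES

### E.1 Proof of Proposition 1

Let $B=B(x,r)$ meet $\Sigma$. It suffices to find an arm $a$ with $\Delta_a(\lambda)\le Cr_a$ for all $\lambda\in B\cap\mathcal S$.

*Maximization.* At least two of the affine functions are maximal somewhere in $B$. Among the coordinates on which the coefficients of these functions are not all equal, choose $a$ with the largest radius.

Let $f$ be the answer at $\lambda$. Choose $f'$ that is maximal somewhere in $B$ and has a different coefficient at $a$. Then $h=f-f'$ vanishes somewhere in $B$ and involves only coordinates of radius at most $r_a$. So $h(\lambda)\le Cr_a$. Moving coordinate $a$ by a constant multiple of $r_a$ makes $h$ negative, and this motion must meet $\Sigma$.

*Decision trees.* Follow the path shared by all points of $B$ to the first test $h$ that vanishes somewhere in $B$. Such a test exists because $B$ meets $\Sigma$. Choose $a$ of largest radius in its support. Then $|h(\lambda)|\le Cr_a$, and the same kind of motion flips the sign of $h$ and leaves the leaf. ∎

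### E.2 Proof of Theorem 5(a)

In an unconditional task, every cylinder lies in $\Sigma$. Indeed, a point of $\widehat W\setminus\Sigma$ would have $D_a=0<\Delta_a$ for $a\in S_W$. For an order-based task, invariance under adding a constant to all coordinates makes each cylinder a whole hyperplane.

Conversely, suppose $\Sigma$ contains the hyperplane of every wall $W$. For $a\in S_W$, the gap $\Delta_a$ is at most a constant times the distance to that hyperplane, which contains $\widehat W$. Hence $\Delta_a\le CD_a$. ∎

### E.3 Proof of Theorem 5(b)

The fallback gives the upper bound.

Around each codimension-two face of the order arrangement, the chambers form a cycle of length $2k$ with $k\in\{2,3\}$. We use two standard facts.

- By Tits' word theorem (Björner and Brenti, 2005, Theorem 3.3.1), any path of adjacent chambers can be turned into any shortest path with the same endpoints by two kinds of move: deleting a backtrack, and replacing half of such a cycle by its other half.
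- A nonempty set of chambers that contains all shortest paths between its members is the set of linear extensions of a partial order (Björner and Wachs, 1991).

The chambers of a region $U$ are connected by paths in $U$. Suppose that $U$ contains a whole cycle whenever it contains $k+1$ consecutive chambers of it. Then both moves keep a path inside $U$, and the two facts make $U$ the cone of a partial order.

By hypothesis, some region $U$ therefore contains $k+1$ consecutive chambers of a cycle but not the whole cycle. Let $x$ be a relative interior point of the corresponding face. Then $x\in\Sigma$. Near $x$, the region $U$ contains $\{h_1>0\}\cup\{h_2>0\}$, where $h_1,h_2$ are coordinate differences for two distinct pairs of arms, both vanishing at $x$.

Choose $a$ appearing in $h_1$ but not $h_2$, and $b$ appearing in $h_2$ but not $h_1$. Put $t=2n^{-1/2}$ and $\mu=x\pm te_a\pm te_b$, with signs chosen so that $h_1(\mu)=h_2(\mu)=t$. Then $\mu\in\mathcal M_n$.

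Moving $a$ alone preserves $h_2>0$, and moving $b$ alone preserves $h_1>0$. So $\Delta_a(\mu),\Delta_b(\mu)\ge1/C$, and both $H(e_a,\mu)$ and $H(e_b,\mu)$ are bounded. However, (3) with $y=x$ gives $\mathbb EN_a+\mathbb EN_b\gtrsim nL$. Hence $\Gamma_{\rm hid}\gtrsim nL$. ∎

### E.4 Proof of Theorem 5(c)

The arms are $s_1,\dots,s_j,z_1,\dots,z_j,u,u',v,v'$. We use the same symbols for their means. Define three cones that share the *common relations*

$$z_i>z_{i+1},\qquad z_i>s_{i+1}\qquad(i<j),$$

and have the following additional relations:

- $P_1$: $s_i>z_i$ for all $i$, and $u>u'$.
- $P_2$: $s_1<\dots<s_j<z_j$, and $v>v'$.
- $P_3$: $u<u'$ and $v<v'$.

Give the pair $(v,v')$ type 1 and the pair $(u,u')$ type 2. Give all pairs $(s_i,z_i)$ and $(s_i,s_{i+1})$ type 3. A pair of type $k$ is ordered oppositely by the two cones other than $P_k$. In particular, the cones are disjoint. Make each cone an answer, and give every remaining permutation its own answer. This is a pairwise task.

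**Lower bound on $\rho$.** Let $\epsilon^j=4n^{-1/2}$, with $\epsilon\le1/4$. Let $x$ have $z_i=\epsilon^i$ for $i<j$ and all other coordinates zero. Then $x\in\Sigma$. Use radii $r_{s_i}=2\epsilon^i$ and $r_u=r_v=\epsilon$, and radius $\epsilon^{j+1}$ for all other arms. The following points lie in the box.

| Changes from $x$ | Cone | Large gaps |
|---|---|---|
| $s_i=2\epsilon^i$, $u=\epsilon$ | $P_1$ | $\Delta_v=1$ |
| $s_i=-\epsilon^i$, $v=\epsilon$ | $P_2$ | $\Delta_u=1$ |
| $u=v=-\epsilon$ | $P_3$ | $\Delta_{s_i}=\epsilon^{i-1}$ |

Each point satisfies its cone's relations with slack at least $\epsilon^j/2$, so its margin is at least $\epsilon^j/4=n^{-1/2}$. Use these points as witnesses for the arms in the last column, and any of them for the remaining arms. This gives $\rho(n)\ge1/(4\epsilon)\gtrsim n^{1/(2j)}$.

**Upper bound on $\rho$.** Consider a configuration with box $B$ and ratio $\theta>8$. If two arms $a,b$ are comparable in the partial order of $\lambda$'s cone, then $\Delta_a(\lambda)\le|\lambda_a-\lambda_b|$.

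Suppose the intervals of $a$ and $b$ overlap, with $r_a\ge r_b$. Then $|\lambda^a_a-\lambda^a_b|\le4r_a<\Delta_a(\lambda^a)$, so $a$ and $b$ are incomparable in the cone of $\lambda^a$. This has three consequences:

- Any overlap places a witness in one of $P_1,P_2,P_3$.
- The pair in a common relation never overlaps.
- An overlapping pair of type $k$ places a witness in $P_k$.

Since $B$ meets $\Sigma$, some pair overlaps, and so $B$ meets some $P_k$. As $B\not\subseteq P_k$, a defining pair of $P_k$ overlaps. Its type is some $l\ne k$, so $B$ also meets $P_l$. The pairs ordered oppositely by $P_k$ and $P_l$ then overlap, so $B$ meets the third cone too. Thus every typed pair overlaps, and each cone contains a witness.

Put $q_i=\max\{r_{s_i},r_{z_i}\}$. The intervals of $z_i,s_i,s_{i+1},z_{i+1}$ have a connected union, of length at most $4(q_i+q_{i+1})$. Both $s_{i+1}$ and $z_{i+1}$ are comparable to $z_i$ in every cone of the task. Hence

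$$\theta q_{i+1}\le4(q_i+q_{i+1}),\qquad\text{so}\qquad q_{i+1}\le8q_i/\theta.$$

Gaps are at most one, so $q_1\le1/\theta$ and $q_j\le8^{j-1}\theta^{-j}$.

The witness in $P_2$ has margin at most $4q_j$, because $s_j$ and $z_j$ overlap and are comparable there. Therefore $n^{-1/2}\le4\cdot8^{j-1}\theta^{-j}$, which gives $\theta\lesssim n^{1/(2j)}$.

Together, the two bounds show that the depth is exactly $j$. ∎
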